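\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
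\newcommand{\bY}{\mathbf{Y}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal dimension extensions for zero-sum stochastic linear quadratic differential games with Markovian regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
In their study of zero-sum stochastic linear quadratic games with $L$ regimes, Wu, Li and Zhang remove the coupling between the Riccati equations by a dimension extension. The result is the Riccati equation of a switching-free game with $L$ Brownian motions. We determine how far this number can be reduced. Let $\rho$ be the spectral radius of the transition graph, with a loop at each regime whose diffusion is controlled or non-scalar. We construct an extension with $\lceil\rho\rceil$ Brownian motions that preserves the uniform convexity-concavity condition (UCC). For constant coefficients, and original games with uncontrolled diffusion and nondegenerate inputs, we prove two matching lower bounds, valid in every state dimension. The first applies to any switching-free model with uncontrolled diffusion that reproduces the value as the running state weight varies. The second applies to any linear extension that preserves (UCC), when the minimizer alone drives the original state through an input of full rank. In that case we also find the least state dimension for each number of Brownian motions; it can be exponential in $L$. If the extension may control its diffusion and need not preserve (UCC), three Brownian motions suffice for these games, whatever $L$ is.

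\section{Introduction}
\subsection{Notation and formulation of the problem}
Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion, and let $\alpha$ be an independent irreducible Markov chain on $\cS=\{1,\dots,L\}$ with generator $[\pi_{ij}]$. We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $\cD$ for the space of tuples $P=(P(1),\dots,P(L))$ with entries in $\mathbb S^n$. Products and inequalities of tuples are taken componentwise. The spectral radius of a matrix is denoted by $\rho(\cdot)$.

Two players choose square integrable, progressively measurable controls $u_1,u_2$, which we stack into a vector $u$. The state satisfies
\begin{equation}\label{state}
dX=[A(\alpha)X+B(\alpha)u]\,dt+\sum_{l=1}^d[C_l(\alpha)X+D_l(\alpha)u]\,dW_l,\qquad X(0)=x\in\R^n,\quad\alpha(0)=i.
\end{equation}
Player 1 minimizes, and Player 2 maximizes,
\[
J(x,i;u_1,u_2)=\E\Big\{\int_0^T\big[\langle Q(\alpha)X,X\rangle+2\langle S(\alpha)X,u\rangle+\langle R(\alpha)u,u\rangle\big]dt+\langle G(\alpha(T))X(T),X(T)\rangle\Big\}.
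\]
The coefficients are bounded measurable deterministic functions of time, and $Q,R,G$ are symmetric. Blocks belonging to the players carry the subscripts $1,2$, as in $B=(B_1,B_2)$, $D_l=(D_{l1},D_{l2})$ and $R_{12}$. We call $(\pi,A,B,C_l,D_l,S,R)$ a \emph{model}. A model and the \emph{data} $(T,Q(\cdot),G)$ together define a game.

For $P\in\cD$, define tuples $\cM(P),\cL(P),\cN(P)$ by
\begin{align*}
\cM(P)(i)&=P(i)A(i)+A(i)^\top P(i)+\textstyle\sum_lC_l(i)^\top P(i)C_l(i)+\sum_j\pi_{ij}P(j),\\
\cL(P)&=PB+\textstyle\sum_lC_l^\top PD_l+S^\top,\qquad \cN(P)=R+\sum_lD_l^\top PD_l,
\end{align*}
and put $F=\cM-\cL\cN^{-1}\cL^\top$. The coupled differential Riccati equations (CDREs) of the game are
\begin{equation}\label{cdre}
\dot P+F(P)+Q=0,\qquad P(T)=G,\qquad\cN_{11}(P)\gg0,\quad\cN_{22}(P)\ll0,
\end{equation}
where $\gg$ and $\ll$ denote definiteness that is uniform in a.e.\ $t$. With $\|u\|^2=\E\int_0^T|u|^2dt$, the uniform convexity-concavity condition reads as follows.

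\smallskip\noindent\textbf{Condition (UCC).} For some $\lambda>0$ and all $i,u_1,u_2$,
\[
J(0,i;u_1,0)\ge\lambda\|u_1\|^2,\qquad J(0,i;0,u_2)\le-\lambda\|u_2\|^2 .
\]

We compare two models. The \emph{original model} is that of Wu, Li and Zhang \cite{WLZ}. It has $L\ge2$ regimes and one Brownian motion, with coefficients $C,D$. Their inhomogeneous terms affect neither \eqref{cdre} nor (UCC), so we omit them. The \emph{target model} has state dimension $\wh n$, $\wh L$ regimes and $d$ Brownian motions, and its other objects also carry hats. Its control dimensions are unrestricted.

\begin{definition}\label{def-ext}
A dimension extension of type $(\wh n,d)$ consists of a target model with $\wh L=1$, an injective linear map $\Lambda:\cD\to\mathbb S^{\wh n}$ and a matrix $\wh Q_0\in\mathbb S^{\wh n}$ such that, for a.e.\ $t$ and every $P$ with $\cN_{11}(P)>0>\cN_{22}(P)$,
\begin{equation}\label{ext}
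\wh\cN_{11}(\Lambda P)>0>\wh\cN_{22}(\Lambda P),\qquad\wh F(\Lambda P)+\wh Q_0=\Lambda F(P).
\end{equation}
It preserves (UCC) if, whenever the original game with data $(T,Q,G)$ satisfies (UCC), so does the target game with data $(T,\wh Q_0+\Lambda Q,\Lambda G)$.
\end{definition}

Thus $\Lambda$ carries solutions of the CDREs to solutions of a single Riccati equation. In the proof of \cite[Proposition 5.2]{WLZ}, $\Lambda P=\diag(P(1),\dots,P(L))$, and the coupling is written as $\sum_{j=1}^{L-1}\mathcal T_j(\Lambda P)\mathcal T_j^\top$ with weighted permutation matrices $\mathcal T_j$. Each summand is the contribution of one new Brownian motion, so this extension has type $(nL,L)$.

\smallskip\noindent\textbf{Problem (DE).} Which types $(\wh n,d)$ are possible? In particular, can a larger state space make up for fewer Brownian motions?

\smallskip
The answer depends on the $L\times L$ zero-one matrix $\Gamma$ defined as follows. For $i\ne j$, let $\Gamma_{ij}=1$ unless $\pi_{ij}\equiv0$. Let $\Gamma_{ii}=0$ if at all times $D(i)=0$ and $C(i)$ is a multiple of the identity, and $\Gamma_{ii}=1$ otherwise. The matrix $\Gamma$ is irreducible. Set
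\begin{equation}\label{Kd}
\cK_d=\Big\{k\in\{1,2,\dots\}^L\ \Big|\ \sum_i\Gamma_{ij}k_i\le d\,k_j\text{ for all }j\in\cS\Big\}.
\end{equation}
The lower bounds use one of two assumptions on the original model.

\smallskip\noindent\textbf{(H1)} The model has constant coefficients, $D=0$ and $R_{11}>0>R_{22}$. The matrix $K(i)=-B(i)R(i)^{-1}B(i)^\top$ is nonzero for every $i$, and invertible when $\Gamma_{ii}=1$.

\smallskip\noindent\textbf{(H2)} The model has constant coefficients, $D=0$, $S=0$, $R=\diag(I,-I)$, $B_2=0$ and $B_1B_1^\top>0$.

\smallskip
Assumption (H2) implies (H1). Every irreducible zero-one matrix $\Gamma$ arises from a model satisfying (H2), with $n=2$. A method meant for all games with a given $\Gamma$ must therefore handle such models.

\subsection{Earlier work and contributions}
Mou and Yong \cite{MY} and Sun and Yong \cite{SY} characterized the saddle points of zero-sum stochastic linear quadratic games without switching. Sun \cite[Theorem 4.3]{Sun} proved that, with one regime and one Brownian motion, (UCC) implies the solvability of \eqref{cdre}. With switching, Moon \cite{Moon} gave a sufficient condition for a feedback saddle point, and Zhang, Li and Xiong \cite{ZLX} treated the control problem. Wu, Li and Zhang \cite[Theorem 5.1]{WLZ} then extended Sun's theorem to $L$ regimes. They observe that the coupling prevents a direct use of Sun's technique, and they use the dimension extension to obtain local solutions. Their extension is the closest precedent for this paper.

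It is standard to regard coupled Riccati equations as one equation perturbed by a positive operator; see Damm \cite{Damm}. Switching can also be removed by leaving the linear quadratic class, for instance by passing to second moments \cite{NPC}. For semilinear dynamic programs, Li and Bertsekas \cite{LB} remove it in dimension $nL$ with no noise at all. For a given completely positive map on a full matrix algebra, the least number of congruence terms is a rank, by Choi \cite{Choi}. In Problem (DE), however, the space and the map may both be chosen freely. We know of no earlier lower bound in that setting.

Our results are the following.

(i) Every $k\in\cK_d$ gives an extension of type $(n\sum_ik_i,d)$ that preserves (UCC), with no further assumption on the original model (Theorem \ref{thm-upper}). Hence $\lceil\rho(\Gamma)\rceil$ Brownian motions suffice.

(ii) Under (H1), a constant-coefficient target with uncontrolled diffusion can reproduce the values of the original games only if $\rho(\Gamma)\le d+\rho(\wh\Gamma_0)$, where $\wh\Gamma_0$ is the adjacency matrix of its own chain (Theorem \ref{thm-value}). The encoding of the state weight may be nonlinear and discontinuous, and values are compared at one initial state only.

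(iii) Under (H2), a constant-coefficient extension of type $(\wh n,d)$ preserving (UCC) exists if and only if $\wh n\ge n\sum_ik_i$ for some $k\in\cK_d$ (Theorem \ref{thm-ucc}). Here the target may have controlled diffusion. For these models, the type $(nL,L)$ of \cite{WLZ} is optimal in both entries when all $\Gamma_{ij}=1$, and such an extension reaches the setting of \cite{Sun} exactly when $\Gamma$ is a directed cycle.

(iv) One cannot drop both the uncontrolled diffusion in (ii) and the preservation of (UCC) in (iii). Every constant-coefficient model with $D=0$ and $R_{11}>0>R_{22}$ has an extension with three Brownian motions (Theorem \ref{thm-three}).

The lower bounds concern exact reductions with constant coefficients. Any construction that acts on the coefficients pointwise in time, as that of \cite{WLZ} does, keeps constant coefficients constant. We make no claim about approximate reductions, or about the optimality of the number three.

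Several tools come from other fields. The inequality in \eqref{Kd} is the approximate eigenvector inequality of constrained coding, where it governs both the construction of encoders \cite{ACH} and their size \cite{MR}. Comparing input-output maps through Lie brackets goes back to Krener \cite{Krener}. The link between quadratic vector fields and Jordan products \cite{Koecher} and the calculus of idempotents \cite{FK} are classical. The polynomial spaces used for (iv) are those of Carleman linearization \cite{Carleman}.

Section \ref{sec-pre} collects standard facts. Section \ref{sec-upper} proves (i), Section \ref{sec-value} proves (ii), and Section \ref{sec-control} proves (iii) and (iv). Examples are given in Section \ref{sec-ex}.

\section{Preliminaries}\label{sec-pre}
Consider any game of the form \eqref{state}. If $P:[0,T]\to\cD$ is Lipschitz and $P(T)=G$, It\^o's formula gives
\begin{equation}\label{ito}
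J(x,i;u)=\langle P(0,i)x,x\rangle+\E\int_0^T\big[\langle(\dot P+\cM(P)+Q)X,X\rangle+2\langle\cL(P)^\top X,u\rangle+\langle\cN(P)u,u\rangle\big]dt,
\end{equation}
with tuples evaluated at $\alpha(t)$. When $P$ solves \eqref{cdre}, the integrand equals $\langle\cN(u-\Theta X),u-\Theta X\rangle$, where $\Theta=-\cN^{-1}\cL^\top$. So $\Theta$ is a closed-loop saddle point, and we call $\langle P(0,i)x,x\rangle$ the \emph{value}. If one player follows this feedback and the other plays zero, we obtain
\begin{equation}\label{sandwich}
\inf_{u_1}J(x,i;u_1,0)\le\langle P(0,i)x,x\rangle\le\sup_{u_2}J(x,i;0,u_2).
\end{equation}

Let $F_1=\cM-\cL_1\cN_{11}^{-1}\cL_1^\top$ be the Riccati operator of Player 1 alone. If $\cN_{11}>0>\cN_{22}$, block inversion yields
\begin{equation}\label{schur}
F-F_1=-Z(\cN_{22}-\cN_{21}\cN_{11}^{-1}\cN_{12})^{-1}Z^\top\ge0,\qquad Z=\cL_2-\cL_1\cN_{11}^{-1}\cN_{12}.
\end{equation}

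\begin{lemma}\label{lem-convex}
If the equation $\dot P+F_1(P)+Q=0$, $P(T)=G$, has a solution on $[0,T]$ with $\cN_{11}(P)\gg0$, then the first inequality in (UCC) holds for some $\lambda>0$. For the original model the converse is also true. The same statements, with signs reversed, hold for Player 2.
\end{lemma}
\begin{proof}
By \eqref{ito}, $J(0,i;u_1,0)=\E\int_0^T\langle\cN_{11}v,v\rangle dt$ with $v=u_1+\cN_{11}^{-1}\cL_1^\top X$. The state solves a linear equation with bounded coefficients and input $v$, so $\|u_1\|\le c\|v\|$. The converse is proved in \cite{ZLX}; see also \cite[Lemma 2.5]{WLZ}. For Player 2, replace $J$ by $-J$.
\end{proof}

\begin{lemma}\label{lem-perron}
Let $h\ge0$, and let $k\ne0$ be a nonnegative vector with $\Gamma^\top k\le hk$. Then every $k_i$ is positive and $h\ge\rho(\Gamma)$. If $h=\rho(\Gamma)$, then $\Gamma^\top k=hk$. For an integer $d$, the set $\cK_d$ is nonempty if and only if $d\ge\rho(\Gamma)$.
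\end{lemma}
\begin{proof}
If $k_i>0$ and $\Gamma_{ij}=1$, then $k_j>0$. Positivity follows by irreducibility. The next two claims follow by pairing the inequality with a positive right Perron vector of $\Gamma$. If $d>\rho(\Gamma)$, a positive Perron vector of $\Gamma^\top$ satisfies the inequalities in \eqref{Kd} strictly, and so does a nearby rational vector. If $d=\rho(\Gamma)$, the Perron vector itself can be chosen rational. In both cases we clear denominators.
\end{proof}

\section{Construction of the extension}\label{sec-upper}
We keep $k_j$ copies of regime $j$. Each copy can receive one input through each Brownian motion. The inequality in \eqref{Kd} says that these $dk_j$ slots can accommodate all copies of the predecessors of $j$.

\begin{theorem}\label{thm-upper}
For every original model and every $k\in\cK_d$, there is a dimension extension of type $(n\sum_ik_i,d)$, with $\wh Q_0=0$, that preserves (UCC). For any data, its Riccati equation is solvable if and only if \eqref{cdre} is, and then $\wh P=\Lambda P$. It has constant coefficients if the original model does, and uncontrolled diffusion if $D=0$.
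\end{theorem}
\begin{proof}
The target has a state block $X_{ia}\in\R^n$ and a control block $u_{ia}$ for each $i\in\cS$ and $1\le a\le k_i$. Each $u_{ia}$ is divided between the players as $u$ is. Let $\Lambda P$, $\wh S$, $\wh R$ be block diagonal, with blocks $P(i)$, $S(i)$, $R(i)$ in position $(i,a)$. By \eqref{Kd}, for each $j$ there is an injection
\[
\varphi_j:\{(i,a)\mid\Gamma_{ij}=1,\ 1\le a\le k_i\}\longrightarrow\{1,\dots,d\}\times\{1,\dots,k_j\}.
\]
Write $C(j)=c_jI$ if $\Gamma_{jj}=0$, and put $c_j=0$ otherwise. Define
\[
dX_{jb}=\Big[\Big(A(j)+\frac{\pi_{jj}+c_j^2}2I\Big)X_{jb}+B(j)u_{jb}\Big]dt+\sum_{l=1}^d\sigma^l_{jb}\,dW_l,
\]
where
\[
\sigma^l_{jb}=\begin{cases}\sqrt{\pi_{ij}}\,X_{ia}&\text{if }(l,b)=\varphi_j(i,a),\ i\ne j,\\
C(j)X_{ja}+D(j)u_{ja}&\text{if }(l,b)=\varphi_j(j,a),\\
0&\text{if $(l,b)$ is not in the range of $\varphi_j$.}\end{cases}
\]
The It\^o correction of the quadratic form $\Lambda P$ is
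\begin{align*}
\sum_{j,b,l}\langle P(j)\sigma^l_{jb},\sigma^l_{jb}\rangle=\sum_{i,a}\Big[&\sum_{j\ne i}\pi_{ij}\langle P(j)X_{ia},X_{ia}\rangle\\
&+\Gamma_{ii}\big\langle P(i)(C(i)X_{ia}+D(i)u_{ia}),C(i)X_{ia}+D(i)u_{ia}\big\rangle\Big].
\end{align*}
Hence $\wh\cM(\Lambda P)$, $\wh\cL(\Lambda P)$, $\wh\cN(\Lambda P)$ are block diagonal, with blocks $\cM(P)(i)$, $\cL(P)(i)$, $\cN(P)(i)$. This proves \eqref{ext}. It also shows that $\Lambda$ maps solutions of the two one-player equations to solutions of the corresponding target equations. By Lemma \ref{lem-convex}, (UCC) is preserved.

If $P$ solves \eqref{cdre}, then $\Lambda P$ solves the target equation. Conversely, let $\wh P$ solve the target equation. Near each point of its graph, $\wh F+\Lambda Q$ is bounded and Lipschitz in the matrix variable, uniformly in a.e.\ $t$, and it is tangent to $\Lambda\cD$ at points of $\Lambda\cD$. Since $\wh P(T)\in\Lambda\cD$, local existence and uniqueness keep $\wh P$ in $\Lambda\cD$. Then $\Lambda^{-1}\wh P$ solves \eqref{cdre}.
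\end{proof}

\section{Lower bound for targets with uncontrolled diffusion}\label{sec-value}
In this section the target has constant coefficients, $\wh D_l=0$ and $\wh R_{11}>0>\wh R_{22}$. It may have several regimes. Let $\wh\Gamma_0$ be the adjacency matrix of its chain, with zero diagonal, so that $\rho(\wh\Gamma_0)=0$ when $\wh L=1$. We ask much less of the target than Definition \ref{def-ext} does.

\begin{definition}\label{def-value}
The target reproduces the values of the original model if there are terminal weights $G,\wh G$, initial pairs $(x,i_0)$ and $(\wh x,j_0)$ with $x\ne0$, and an arbitrary map $\kappa:\cD\to\wh\cD$ with the following property. For every finite sequence $Q_1,\dots,Q_s\in\cD$ and all sufficiently small $t_1,\dots,t_s>0$, the games with state weights $Q_a$ and $\kappa(Q_a)$, respectively, on consecutive intervals of lengths $t_a$ have the same value at these initial pairs.
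\end{definition}

Under (H1) both values exist, because the horizon $\sum_at_a$ is short. The Riccati operator of either model has the form
\begin{equation}\label{quad}
F(P)=F(0)+\cA P+PKP,\qquad\cA P=\widetilde A^\top P+P\widetilde A+\Phi(P),
\end{equation}
where $K=-BR^{-1}B^\top$, $\widetilde A(i)=A(i)-B(i)R(i)^{-1}S(i)+\frac12\pi_{ii}I$, and
\[
\Phi(P)(i)=\sum_lC_l(i)^\top P(i)C_l(i)+\sum_{j\ne i}\pi_{ij}P(j).
\]
Bold letters denote pairs, such as $\bH=(H,\wh H)\in\cD\times\wh\cD$ and $\bK=(K,\wh K)$. The operators $F,\cA,\Phi$ act on each member of a pair by the formula of its own model. Put
\[
\bH\circ\bY=\bH\bK\bY+\bY\bK\bH .
\]
Let $[v]_i\in\cD$ be the tuple equal to $vv^\top$ in regime $i$ and zero elsewhere. Both lower bounds rest on the next algebraic statement.

\begin{proposition}\label{prop-rank}
Let (H1) hold, and let $\cJ\subseteq\cD\times\wh\cD$ be a linear subspace such that:
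\begin{description}
\item[(J1)] every $H\in\cD$ has a lift, that is, a pair $(H,\wh H)\in\cJ$;
\item[(J2)] $\bH\circ\bY\in\cJ$ for all $\bH,\bY\in\cJ$;
\item[(J3)] $\bY\circ\cA\bH-\bH\circ\cA\bY\in\cJ$ for all $\bH,\bY\in\cJ$ with $\bH\bK\bY=0$;
\item[(J4)] $([v]_i,0)\notin\cJ$ for some $i$ and $v$ with $K(i)v\ne0$.
\end{description}
Then $\rho(\Gamma)\le d+\rho(\wh\Gamma_0)$. If $\wh L=1$, there is $k\in\cK_d$ with $\wh n\ge\sum_ik_i\rank K(i)$.
\end{proposition}
\begin{proof}
Call $E$ an \emph{idempotent} if $EKE=E$, and call $E,U$ \emph{orthogonal} if $EKU=0$. We use the same words for pairs.

\emph{Step 1: operations in $\cJ$.} We have the identities
\[
2\bY\bK\bH\bK\bY=\bY\circ(\bY\circ\bH)-(\bY\bK\bY)\circ\bH,\qquad\bH\circ\big(\bH(\bK\bH)^s\big)=2\bH(\bK\bH)^{s+1}.
\]
So, for $\bH,\bY\in\cJ$, the space $\cJ$ contains $\bY\bK\bH\bK\bY$, and it contains $\bH g(\bK\bH)$ for every real polynomial $g$.

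Fix $\bH\in\cJ$ and a real $c\ne0$. View $\bK\bH$ as one block diagonal matrix, and write its characteristic polynomial as $\chi(z)=(z-c)^m\psi(z)$ with $\psi(c)\ne0$. Choose a real polynomial $\phi(z)=zg(z)$ with $\phi\equiv1$ modulo $(z-c)^{m+1}$ and $\phi\equiv0$ modulo $z\psi(z)$. Put $\bH^{[c]}=\bH g(\bK\bH)\in\cJ$. Since $z\chi$ divides $\phi^2-\phi$, this pair is an idempotent. Also $\bK\bH^{[c]}=\phi(\bK\bH)$ is the spectral projection at $c$, and $\bH^{[c]}=\bH^{[c]}\phi(\bK\bH)$. Thus the rank of each block of $\bH^{[c]}$ is the algebraic multiplicity of $c$ in that block of $\bK\bH$. For distinct nonzero numbers $c_a$ and each target regime $b$, it follows that
\begin{equation}\label{ranksum}
\sum_a\rank\wh H^{[c_a]}(b)\le\rank\wh H(b).
\end{equation}
If $H=\sum_ac_aE_a$ with nonzero pairwise orthogonal idempotents $E_a$, then each $c_a$ is an eigenvalue of $KH$ and $Hg(KH)=\sum_a\phi(c_a)E_a$. Hence $\bH^{[c_a]}$ is a lift of $E_a$.

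\emph{Step 2: multiplicities.} Put $h=d+\rho(\wh\Gamma_0)$. Let $w$ be a positive left Perron vector of $\wh\Gamma_0$, with $w=1$ if $\wh L=1$. Define
\[
\rk\wh H=\sum_bw_b\rank\wh H(b),\qquad r(H)=\min\{\rk\wh H\mid(H,\wh H)\in\cJ\}.
\]
Subadditivity of rank gives
\begin{equation}\label{supply}
\rk\wh\Phi(\wh H)\le h\rk\wh H.
\end{equation}
By (J1) and Step 1, for $Y,H\in\cD$ and for $c_a,E_a$ as above,
\begin{equation}\label{rules}
r(YKHKY)\le r(H),\qquad r\Big(\sum_ac_aE_a\Big)\ge\sum_ar(E_a).
\end{equation}
For a nonzero idempotent $E$, the minimum $r(E)$ is attained at an idempotent lift, because a minimizing lift $\bH$ may be replaced by $\bH^{[1]}$.

If $K(i)v\ne0$, then $Y(i)K(i)v$ ranges over $\R^n$ as $Y(i)$ ranges over $\mathbb S^n$. The first inequality in \eqref{rules} therefore shows that
\[
k_i=r([v]_i)\qquad(K(i)v\ne0)
\]
does not depend on $v$. By (J4), the vector $k$ is nonzero. We claim that, for $\mathcal I\subseteq\cS$,
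\begin{equation}\label{demand}
r\Big(\sum_{i\in\mathcal I}\gamma_i[v_i]_i\Big)\ge\sum_{i\in\mathcal I}k_i\qquad\text{if all }\gamma_i\ne0\text{ and }K(i)v_i\ne0 .
\end{equation}
Take $z_i$ with $z_i^\top K(i)z_i\ne0$, and take $Y$ with $Y(i)K(i)v_i=\tau_iz_i$. The map $H\mapsto YKHKY$ turns the sum in \eqref{demand} into a combination of the orthogonal idempotents $[z_i]_i/(z_i^\top K(i)z_i)$. For suitable scalars $\tau_i$ its coefficients are distinct and nonzero. Now \eqref{rules} gives \eqref{demand}.

\emph{Step 3: the inequality $\Gamma^\top k\le hk$.} Fix $j$. Choose $v$ with $v^\top K(i)v\ne0$ for all $i$. If $\Gamma_{jj}=1$, require also that $v$ is not an eigenvector of $C(j)^\top$. By (H1), these conditions exclude only a proper algebraic set. Define
\[
E=\frac{[v]_j}{v^\top K(j)v},\qquad
U(i)=\begin{cases}vv^\top/(v^\top K(i)v)&\text{if }i\ne j,\\K(j)^{-1}-E(j)&\text{if }i=j,\ \Gamma_{jj}=1,\\0&\text{if }i=j,\ \Gamma_{jj}=0.\end{cases}
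\]
These are nonzero orthogonal idempotents. Let $\bE$ be an idempotent lift of $E$ with $\rk\wh E=k_j$. For any lift $\bY$ of $U$, the pair
\[
\bY_0=(I-\bE\bK)\bY(I-\bK\bE)=\bY-\bE\circ\bY+\bE\bK\bY\bK\bE
\]
is again a lift of $U$, and $\bY_0\bK\bE=0$. So $\bU=\bY_0^{[1]}=g(\bY_0\bK)\bY_0$ is an idempotent lift of $U$ orthogonal to $\bE$.

By (J3) and Step 1, $\cJ$ contains
\[
\tfrac12\,\bU\bK\big(\bU\circ\cA\bE-\bE\circ\cA\bU\big)\bK\bU=\bU\bK(\cA\bE)\bK\bU=\bU\bK\Phi(\bE)\bK\bU .
\]
Both equalities use $\bE\bK\bU=\bU\bK\bE=0$. Denote this pair by $(H,\wh H)$. By \eqref{supply}, $r(H)\le\rk\wh H\le hk_j$. On the other hand,
\[
\big(v^\top K(j)v\big)H=\sum_{i\ne j}\pi_{ij}[v]_i+\Gamma_{jj}[z]_j,\qquad z=(I-E(j)K(j))C(j)^\top v .
\]
The kernel of $I-E(j)K(j)$ is $\R v$. So if $\Gamma_{jj}=1$, then $z\ne0$, and hence $K(j)z\ne0$. By \eqref{demand}, $r(H)\ge\sum_i\Gamma_{ij}k_i$. This proves $\Gamma^\top k\le hk$. Lemma \ref{lem-perron} now gives $\rho(\Gamma)\le h$ and $k_i>0$ for all $i$.

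\emph{Step 4: the dimension.} If $\wh L=1$, then $h=d$ and the $k_i$ are integers, so $k\in\cK_d$. For each $i$, take $\rank K(i)$ orthonormal eigenvectors $v$ of $K(i)$ with nonzero eigenvalues. The idempotents $[v]_i/(v^\top K(i)v)$ obtained in this way are pairwise orthogonal. Apply \eqref{rules} to a combination of all of them with distinct nonzero coefficients. Since $r\le\wh n$, this gives $\wh n\ge\sum_ik_i\rank K(i)$.
\end{proof}

\begin{theorem}\label{thm-value}
Let (H1) hold. If a target with constant coefficients, $\wh D_l=0$ and $\wh R_{11}>0>\wh R_{22}$ reproduces the values of the original model, then
\[
\rho(\Gamma)\le d+\rho(\wh\Gamma_0).
\]
If $\wh L=1$, then $\wh n\ge\sum_ik_i\rank K(i)$ for some $k\in\cK_d$. The least $d$ among such targets with $\wh L=1$ is $\lceil\rho(\Gamma)\rceil$.
\end{theorem}
\begin{proof}
On $\cD\times\wh\cD$, consider the polynomial vector fields and the linear function
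\[
V_Q(\bP)=F(\bP)+(Q,\kappa(Q))\quad(Q\in\cD),\qquad y(\bP)=\langle P(i_0)x,x\rangle-\langle\wh P(j_0)\wh x,\wh x\rangle .
\]
The flow $e^{tV_Q}$ solves both Riccati systems in reversed time. With $\bG=(G,\wh G)$, Definition \ref{def-value} says that
\[
y\big(e^{t_1V_{Q_1}}\cdots e^{t_sV_{Q_s}}\bG\big)=0
\]
for all small positive $t_a$. Differentiating once in each $t_a$ at zero gives $(V_{Q_s}\cdots V_{Q_1}y)(\bG)=0$, where the fields act as differential operators. Let $\mathfrak g$ be the Lie algebra generated by the $V_Q$. Each $Z\in\mathfrak g$ is a linear combination of such products, so $(Zy)(\bG)=0$.

Let $\cJ$ be the space of constant fields in $\mathfrak g$. Then $y$ vanishes on $\cJ$. Choosing $v$ with $K(i_0)v\ne0$ and $\langle v,x\rangle\ne0$ proves (J4). The fields $V_Q-V_0$ give (J1).

For $\bH\in\cJ$, the bracket of $\bH$ with $V_0$ is the field $Z_{\bH}(\bP)=\cA\bH+\bH\circ\bP$. The bracket of $\bY\in\cJ$ with $Z_{\bH}$ is the constant $\bH\circ\bY$, which proves (J2). Finally,
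\[
[Z_{\bH},Z_{\bY}](\bP)=\bY\circ\cA\bH-\bH\circ\cA\bY+\bY\circ(\bH\circ\bP)-\bH\circ(\bY\circ\bP).
\]
If $\bH\bK\bY=0$, then $\bY\circ(\bH\circ\bP)$ and $\bH\circ(\bY\circ\bP)$ both equal $\bY\bK\bP\bK\bH+\bH\bK\bP\bK\bY$. This proves (J3), and Proposition \ref{prop-rank} gives the bounds.

The extension of Theorem \ref{thm-upper} reproduces the values: take $\kappa=\Lambda$ and $\wh G=\Lambda G$, and let $\wh x$ equal $x$ in block $(i_0,1)$ and zero elsewhere. By Lemma \ref{lem-perron}, $d=\lceil\rho(\Gamma)\rceil$ is attained.
\end{proof}

\section{Extensions with controlled diffusion}\label{sec-control}
The theorem of Sun \cite{Sun} allows controls in the diffusion, so an extension designed to exploit it may use them too. The next result shows that this does not help if (UCC) is to be carried over.

\begin{theorem}\label{thm-ucc}
Let (H2) hold. A constant-coefficient dimension extension of type $(\wh n,d)$ that preserves (UCC) exists if and only if $\wh n\ge n\sum_ik_i$ for some $k\in\cK_d$. In particular, the least possible $d$ is $\lceil\rho(\Gamma)\rceil$.
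\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thm-upper}, after adding idle state coordinates if necessary. For necessity, consider any such extension.

Under (H2), \eqref{ext} holds for all $P\in\cD$. An affine matrix function that is positive semidefinite on a whole vector space is constant. Therefore
\begin{equation}\label{DPD}
\wh\cN_{11}(\Lambda P)=\wh R_{11}>0,\qquad\sum_l\wh D_{l1}^\top(\Lambda P)\wh D_{l1}=0\qquad(P\in\cD).
\end{equation}
Define
\[
\Theta(P)=-\wh R_{11}^{-1}\wh\cL_1(\Lambda P)^\top,\qquad\Psi(P)=\Lambda F(P)-\wh Q_0-\wh F_1(\Lambda P).
\]
Then $\Theta$ is affine and $\Psi$ is a polynomial of degree at most two. By \eqref{ext} and \eqref{schur}, $\Psi\ge0$.

\emph{Step 1: the states reached by Player 1.} In Steps 1 and 2, $X$ is the target state with $X(0)=0$ and $u_2=0$. Let $\cX_1$ be the span of the ranges of $\Sigma(t)=\E[X(t)X(t)^\top]$, over all $t$ and $u_1$. If $z\perp\cX_1$, the process $\langle z,X\rangle$ vanishes, and so do its drift and diffusion coefficients:
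\[
\langle z,\wh AX+\wh B_1u_1\rangle=\langle z,\wh C_lX+\wh D_{l1}u_1\rangle=0\qquad\text{a.e., a.s.}
\]
Taking constant controls and letting $t\downarrow0$ gives $\wh B_1^\top z=0$ and $\wh D_{l1}^\top z=0$. It follows that $\wh A^\top z$ and $\wh C_l^\top z$ are orthogonal to $\cX_1$ as well. Hence $\cX_1$ is invariant under $\wh A$ and $\wh C_l$, and it contains the ranges of $\wh B_1$ and $\wh D_{l1}$.

\emph{Step 2: on $\cX_1$, the quadratic form $\Psi(P)$ does not depend on $P$.} Take any Lipschitz path $P:[0,T]\to\cD$, and set $G=P(T)$ and $Q=-\dot P-F(P)$. Under (H2) we have $F=F_1$ and $J(0,i;0,u_2)=-\|u_2\|^2$. By Lemma \ref{lem-convex}, the original game satisfies (UCC). So does the target game, and thus $\wh J(0;u_1,0)\ge0$. Apply \eqref{ito} to $\Lambda P$ and complete the square in $u_1$. This gives
\begin{equation}\label{key}
\E\int_0^T\langle\Psi(P)X,X\rangle dt\le\E\int_0^T\big\langle\wh R_{11}(u_1-\Theta(P)X),u_1-\Theta(P)X\big\rangle dt .
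\end{equation}
For fixed $u_1$, the process $X$ does not depend on the path $P$. By dominated convergence, \eqref{key} also holds for step functions $P$.

Fix $H\in\cD$, $t_0>0$ and a control $u_1$ on $[0,t_0]$. For $s>0$, take $P=0$ on $[0,t_0]$. On $(t_0,t_0+1/s]$, take $P=sH$ and $u_1=\Theta(sH)X$. With $T=t_0+1/s$, the right side of \eqref{key} is a constant $c$ independent of $s$. Put $A_s=\wh A+\wh B_1\Theta(sH)$. After time $t_0$ we have $\dot\Sigma\ge A_s\Sigma+\Sigma A_s^\top$, so $\Sigma(t_0+t)\ge e^{tA_s}\Sigma(t_0)e^{tA_s^\top}$. Since $\Psi\ge0$, the substitution $t=\theta/s$ in \eqref{key} yields
\[
\int_0^1\tr\Big(s^{-2}\Psi(sH)\,e^{\theta A_s/s}\,\Sigma(t_0)\,e^{\theta A_s^\top/s}\Big)d\theta\le\frac cs .
\]
As $s\to\infty$, the matrix $A_s/s$ converges, and $s^{-2}\Psi(sH)$ tends to the quadratic part $\Psi^{(2)}(H)\ge0$. The limiting integrand is continuous and nonnegative, with integral zero. At $\theta=0$ we obtain $\tr(\Psi^{(2)}(H)\Sigma(t_0))=0$. So $\Psi^{(2)}(H)$ annihilates the range of every $\Sigma(t_0)$, and hence all of $\cX_1$. The restriction of the form $\Psi(P)$ to $\cX_1$ is then affine in $P$ and nonnegative, so it is constant.

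\emph{Step 3: removing the control from the diffusion.} Let $\Lambda_1P$ be the restriction of the form $\Lambda P$ to $\cX_1$. By Step 1, the system of Player 1 restricts to $\cX_1$; we keep the same letters for its coefficients. By Step 2, $\Lambda_1F(P)$ differs by a constant from the Riccati operator of this restricted system, evaluated at $\Lambda_1P$. Comparing quadratic terms gives
\[
\Lambda_1(PB_1B_1^\top P)=\ell(P)\wh R_{11}^{-1}\ell(P)^\top,\qquad\ell(P)=(\Lambda_1P)\wh B_1+\sum_l\wh C_l^\top(\Lambda_1P)\wh D_{l1}.
\]
Put $M=(B_1B_1^\top)^{1/2}$. Every $H\ge0$ in $\cD$ equals $PM^2P$ for $P=M^{-1}(MHM)^{1/2}M^{-1}$. Hence $\Lambda_1H\ge0$ whenever $H\ge0$. Now \eqref{DPD} forces $(\Lambda_1H)\wh D_{l1}=0$ for such $H$, and by linearity for all $H$.

The restricted Riccati operator, evaluated at $\Lambda_1P$, is therefore unchanged if the $\wh D_{l1}$ are replaced by zero. After this replacement it has the form \eqref{quad}, with one regime and $d$ Brownian motions. Comparing linear and quadratic terms gives
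\[
\Lambda_1\cA P=\wh\cA\Lambda_1P,\qquad\Lambda_1(PKP)=(\Lambda_1P)\wh K(\Lambda_1P).
\]
So the graph of $\Lambda_1$ satisfies (J1)--(J3). If $\Lambda_1\ne0$, it also satisfies (J4), because the $[v]_i$ span $\cD$ and every $K(i)$ is invertible. Proposition \ref{prop-rank} then gives $k\in\cK_d$ with $\wh n\ge\dim\cX_1\ge n\sum_ik_i$, as required.

Define $\cX_2$ and $\Lambda_2$ in the same way for Player 2. Exchange the target players, negate the target cost, and replace $(\Lambda,\wh Q_0)$ by $(-\Lambda,-\wh Q_0)$. This gives another extension of the same original model that preserves (UCC). Hence the conclusion also holds if $\Lambda_2\ne0$.

\emph{Step 4: $\Lambda_1$ and $\Lambda_2$ cannot both vanish.} Suppose they do, and take $T=1$ and $Q=0$. Then $\wh J(0;u_1,0)$ and $\wh J(0;0,u_2)$ do not depend on $G$. The original game with $G=0$ satisfies (UCC), so the target satisfies (UCC) for every $G\in\cD$. Extending controls by zero shows that it does so on every interval $[t,1]$, with the same $\lambda$.

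Fix $G$. For the target game on $[t,1]$ we obtain
\[
\wh J(x;u_1,0)\ge\lambda\|u_1\|^2-c|x|\|u_1\|-c|x|^2\ge-c'|x|^2,
\]
and similarly $\wh J(x;0,u_2)\le c'|x|^2$, with $c'$ independent of $t$. Let $P$ be the local solution of \eqref{cdre}. By \eqref{sandwich}, $-c'I\le\Lambda P(t)\le c'I$ on its interval of existence in $[0,1]$. As $\Lambda$ is injective, $P$ is bounded, so it exists on all of $[0,1]$.

This is false for $G=-sI$ with $s$ large. Indeed, in reversed time $y=-\sum_i\tr P(i)$ starts at $snL$. Since $B_1B_1^\top>0$, it satisfies $\dot y\ge c_1|P|^2-c_2|P|\ge c_3y^2$ whenever $y$ is large, with positive constants independent of $s$. So $y$ blows up within time $1/(c_3snL)$. This contradiction finishes the proof.
\end{proof}

An irreducible zero-one matrix of size $L\ge2$ has spectral radius at least one, with equality exactly for cyclic permutation matrices. Theorems \ref{thm-upper} and \ref{thm-ucc} thus give the following.

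\begin{corollary}
If $\Gamma$ is a cyclic permutation matrix, the solvability of \eqref{cdre} under (UCC) follows by dimension extension from \cite[Theorem 4.3]{Sun}. For any other $\Gamma$, no model satisfying (H2) has a constant-coefficient extension with one Brownian motion that preserves (UCC).
\end{corollary}

We now show that the dependence on $\Gamma$ disappears if the target may control its diffusion and (UCC) is ignored.

\begin{theorem}\label{thm-three}
Let the original model have constant coefficients, $D=0$ and $R_{11}>0>R_{22}$. Then it has a constant-coefficient dimension extension with $d=3$ such that $\wh\cN(\Lambda P)=\diag(I,-I)$ for all $P$.
\end{theorem}
\begin{proof}
Identify $\cD$ with $\R^N$, and split $F=F^{(0)}+F^{(1)}+F^{(2)}$ into homogeneous parts. Let $\cP_m$ be the space of homogeneous polynomials of degree $m$ in $z\in\R^N$, with the monomial basis. For $p\in\R^N$, let $\mu_m(p):\cP_m\to\cP_{m+1}$ be multiplication by $\ell=\langle p,z\rangle$. Introduce the differential operators
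\[
\Delta_1=\sum_{a=1}^Nz_aF_a^{(1)}(\partial_z),\qquad\Delta_2=\frac12\sum_{a=1}^Nz_aF_a^{(2)}(\partial_z).
\]
The first preserves the degree and the second lowers it by one. Since $[\partial_{z_a},\ell]=p_a$, we have $[\Delta_1,\ell]=\langle F^{(1)}(p),z\rangle$ and $[[\Delta_2,\ell],\ell]=\langle F^{(2)}(p),z\rangle$. With $\mu_m=\mu_m(p)$ and $\mu_{-1}=0$, these identities read
\begin{align*}
\mu_m(F^{(1)}(p))&=\Delta_1\mu_m-\mu_m\Delta_1,\\
\mu_m(F^{(2)}(p))&=(\Delta_2\mu_{m+1})\mu_m-2\mu_m\Delta_2\mu_m+\mu_m(\mu_{m-1}\Delta_2).
\end{align*}

Since $\dim\cP_{M+1}$ grows polynomially in $M$, we can choose $M\ge1$ with $\dim\cP_{M+1}\le2^M$. Let $Y=Y(p)$ be the rectangular block diagonal matrix with $2^{M-m}$ copies of $\mu_m$ for each $0\le m\le M$. There are constant matrices $A_1,A_2,Z$ such that
\begin{equation}\label{Yid}
Y(F^{(1)}(p))=A_1^\top Y+YA_2,\qquad Y(F^{(2)}(p))=(Y_++YZ)Y+YY_- .
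\end{equation}
Here the square matrices $Y_+$ and $Y_-$ are obtained from $Y$ by replacing each block $\mu_m$ by $\Delta_2\mu_{m+1}$ and $\mu_{m-1}\Delta_2$, respectively.

We count the blocks used in $Y_+$ and $Y_-$ together. For $1\le m\le M$, the block $\mu_m$ is used at most $2^{M-m+1}+2^{M-m-1}\le3\cdot2^{M-m}$ times. The block $\mu_{M+1}$ is used once. Each of its columns is a constant matrix times $\mu_0(p)=p$, so it can be assembled from $\dim\cP_{M+1}$ copies of $\mu_0$. In total, $\mu_0$ is then needed at most $2^{M-1}+2^M\le3\cdot2^M$ times. Three copies of $Y$ thus supply a separate block for every use. Hence there are constant matrices $U_l,V_l$ with
\[
\diag(Y_+,Y_-)=\sum_{l=1}^3U_lYV_l\qquad\text{for all }p .
\]

If $Y$ has size $r\times c$, take the state $(\xi,\eta)$ and the controls $v=(v_1,v_2)$ and $w=(w_1,w_2)$ in $\R^r\times\R^c$. Let
\begin{align*}
d\xi&=(A_1\xi+v_1)\,dt+\sum_{l=1}^3U_l^\top\begin{pmatrix}\xi\\v_2\end{pmatrix}dW_l,\\
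d\eta&=(A_2\eta+Zw_1+w_2)\,dt+\sum_{l=1}^3V_l\begin{pmatrix}w_1\\\eta\end{pmatrix}dW_l .
\end{align*}
The players' controls are defined by $v=(u_2+u_1)/\sqrt2$ and $w=(u_2-u_1)/\sqrt2$. Take $\wh S=0$ and the control cost $|u_1|^2-|u_2|^2=-2v^\top w$. Let $\Lambda p$ be the matrix of the quadratic form $2\xi^\top Y(p)\eta$. The map $\Lambda$ is injective because $\mu_0(p)=p$.

The drift of this form plus the control cost is twice
\[
\xi^\top(A_1^\top Y+YA_2)\eta+\big[v_1^\top Y\eta+\xi^\top(Y_++YZ)w_1-v_1^\top w_1\big]+\big[v_2^\top Y_-\eta+\xi^\top Yw_2-v_2^\top w_2\big].
\]
The terms quadratic in the controls do not involve $p$, so $\wh\cN(\Lambda p)=\diag(I,-I)$. The quadratic form of $\wh F(\Lambda p)$ is twice the stationary value of this expression in $(v,w)$. The two brackets have stationary values $\xi^\top(Y_++YZ)Y\eta$ and $\xi^\top YY_-\eta$. By \eqref{Yid}, $\wh F(\Lambda p)=\Lambda(F^{(1)}(p)+F^{(2)}(p))$. Thus \eqref{ext} holds with $\wh Q_0=\Lambda F^{(0)}$.
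\end{proof}

Every linear function of $p$ equals $2\xi^\top Y(p)\eta$ for some $(\xi,\eta)$. So this target reproduces the values in the sense of Definition \ref{def-value}, and the hypothesis $\wh D_l=0$ in Theorem \ref{thm-value} is needed. Under (H2) with $\rho(\Gamma)>3$, Theorem \ref{thm-ucc} shows that this extension does not preserve (UCC).

\section{Examples}\label{sec-ex}
Unless stated otherwise, the original model below satisfies (H2), and extensions have constant coefficients and preserve (UCC). The optimal types then follow from Theorem \ref{thm-ucc}.

\begin{example}[Complete graph]
Let $\pi_{ij}>0$ for all $i\ne j$, and let no $C(i)$ be a multiple of the identity. Then $\rho(\Gamma)=L$. Every extension has $d\ge L$ and $\wh n\ge nL$, so neither entry of the type $(nL,L)$ can be lowered, however large the other is made.

Now assume only (H1). A target with one Brownian motion and $\wh L$ regimes has $d+\rho(\wh\Gamma_0)\le\wh L$. Hence no target as in Theorem \ref{thm-value} with one Brownian motion and fewer than $L$ regimes reproduces the values, in any state dimension.
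\end{example}

\begin{example}[Sparse graphs]
Let $C=0$. A birth-death chain with $L\ge3$ has $\rho(\Gamma)=2\cos(\pi/(L+1))\in(1,2)$ and $(1,\dots,1)\in\cK_2$. Its optimal type is $(nL,2)$.

Next, let one central regime communicate in both directions with $s^2$ others, with no further transitions. Then $L=s^2+1$ and $\rho(\Gamma)=s$. In dimension $nL$ we must have $k=(1,\dots,1)$, which requires $s^2$ Brownian motions. With $s$ copies of the central regime, the dimension grows only to $n(s^2+s)$, and $s$ Brownian motions suffice.
\end{example}

\begin{example}[Exponential dimension]
Let $C=0$ and $L=5r$. The regimes form layers $\mathcal V_1,\dots,\mathcal V_r$ of four regimes each, together with single regimes $e_1,\dots,e_r$. The allowed transitions are
\[
\mathcal V_1\to\mathcal V_2\to\dots\to\mathcal V_r\to e_1\to\dots\to e_r\to\mathcal V_1,
\]
where an arrow joins every regime on its left to every regime on its right. Put $k=2^{s-1}$ on $\mathcal V_s$ and $k=2^{r+1-s}$ at $e_s$. Then $\Gamma^\top k=2k$, so $\rho(\Gamma)=2$. By Lemma \ref{lem-perron}, every element of $\cK_2$ is a Perron vector, and hence an integer multiple of $k$. The least dimension of an extension with two Brownian motions is therefore
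\[
n\sum_ik_i=6n\,(2^{L/5}-1).
\]
Every regime has at most four predecessors, so four Brownian motions suffice in dimension $nL$.
\end{example}

\end{document}
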